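# How Many Client Dropouts Can Mimicking Survive? A Sharp Delay-Free Threshold in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The MimiC algorithm handles client dropouts in federated learning (FL) by correcting the received updates so that they mimic the central update. A server that mimics centralized training should be able to keep the centralized learning rate, however long its clients stay away. This paper determines how many dropouts allow this. Suppose that the average loss of the active clients is $\mu$-strongly convex and that the Hessians of any two clients differ by at most $\delta$. We prove that, with exact gradients, MimiC reaches the optimum whenever the dropout fraction is below $\mu/(\mu+\delta)$ and co-participation keeps the clients connected. No bound on the length of absences is needed. The threshold is sharp, and lowering the learning rate does not move it. Moreover, no server rule that follows its clients as long as they have always agreed can tolerate more than one additional cohort of dropouts. Without any similarity assumption, $\kappa\ln(2N/s)$ local steps suffice to reach the dropout-free limit of FedAvg, where $\kappa$ is the condition number and $s$ out of $N$ clients are active. For the same class of rules, this number is asymptotically necessary.

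**Index Terms**—Federated learning (FL), client dropout, unbounded delay, convergence analysis, lower bound.

## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with their owners [2]. In each iteration, a server broadcasts the model, the clients train it locally, and the server aggregates their updates. When the clients are mobile devices, many of them drop out, and the server hears only from the remaining *cohort*. With heterogeneous data, the average update of this cohort is biased.

One remedy is to memorize the latest update of every absent client [3], [4]. The standard guarantees for this approach shrink the learning rate in proportion to the longest absence $\tau_{\max}$, which is rarely known in advance. Sun, Mao and Zhang [1] proposed a different remedy named MimiC. The server records how far each client's update was from the applied update, and it adds this correction when the client returns. If the deviations between clients are constant, MimiC reproduces centralized training exactly, at the centralized learning rate and under any dropout pattern.

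In general, the deviations vary with the model. An error in the model then enters the correction variables, passes from cohort to cohort, and returns to the model. This raises the question that we study: *how many dropouts can mimicking survive if the learning rate ignores the length of the absences?*

As an example of the answer, take 30 clients with strongly convex losses of condition number $1.25$, one local step, and the centralized learning rate. Memorized updates can diverge with 14 dropouts per iteration. MimiC converges with 23 dropouts under every connected schedule. With 26 dropouts, no rule of its kind can offer this guarantee.

The paper makes four contributions.

- We introduce *unanimous* server rules. They include MimiC and every linear rule that reproduces centralized training on identical clients. We construct one schedule on which all of them oscillate forever.
- We bound the error amplification of the correction variables of MimiC by $(N-s)/s$, for all schedules with at least $s$ out of $N$ clients active. This yields convergence under unbounded absences, with a rate in which the condition number and the mixing time of the schedule are added rather than multiplied.
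- We show that the resulting threshold $\mu/(\mu+\delta)$ is exact for MimiC when $s$ does not divide $N$, and exact up to one client otherwise. Among all unanimous rules, it is optimal up to one cohort.
- We show that local steps can replace similarity between clients, and we determine how many are needed to leading order.

These results require strong convexity. With several local steps, the limit is that of FedAvg without dropouts, which need not minimize the global loss.

**Organizations.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 establishes the limits of unanimous rules. Section 5 analyzes the correction variables of MimiC, and Section 6 derives its threshold. Section 7 compares methods and Section 8 concludes. The longer proofs are in the appendices.

## 2 Related Works

Three lines of research are close to this study.

**FL with arbitrary client participation.** MIFA [3] and FedSUM [4] aggregate memorized updates. With exact gradients and one local step, they reduce to the incremental aggregated gradient method, which needs $\mathcal O(\kappa\tau_{\max}\ln\frac1\epsilon)$ iterations at a delay-dependent learning rate [5]. Random availability is treated in [6], [7]. Su *et al.* [8] bound only the fraction of dropouts, as we do. Their clients need never return, so an error floor is unavoidable. The analysis of MimiC in [1] assumes bounded absences, which turns out to be insufficient (Remark 2).

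**Delay-free learning rates.** DAve-RPG [9] and DEGAS [10] converge under unbounded delays with delay-free parameters. DAve-RPG does so by averaging stale *models*. It requires neither similarity nor large cohorts, but its guarantee gives the progress of one gradient step per epoch, during which every client must report. Our setting asks for a full central step in each iteration. The last stage of our convergence proof is a contraction argument in the tradition of totally asynchronous iterations [11].

**Correction variables and repeated averaging.** SCAFFOLD [12] and Mime [13] use correction variables and Hessian similarity under random sampling, and Mime also aims to mimic a centralized optimizer. Zero-sum corrections that change only within the cohort appear in TAMUNA [14]. Sun and Tao [15] analyze a primal-dual method through the same cohort projection and give a counterexample with single-client cohorts. Recursions of this type are related to gradient tracking, where the learning-rate bound of [16] depends on the mixing speed.

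Repeated averaging over subsets is known as clique gossiping [17]. Bounding the total movement of an averaging system by a potential built from its sorted values is an idea found in [18], [19], and the cut argument in Lemma 5(a) adapts [20]. To our knowledge, the sharp amplification constant, the dropout threshold and the lower bound for unanimous rules are new.

## 3 System Model and Problem Setup

A server and clients $\mathcal N=\{1,\dots,N\}$ train a model $w\in\mathbb R^M$ with global loss $f=\frac1N\sum_i f_i$. Let $U_i=\mathrm{id}-\eta_L\nabla f_i$ be one local step of client $i$. Its update after $K$ steps is

$$g_i(w)=\frac{w-U_i^K(w)}{K\eta_L},$$

which equals $\nabla f_i(w)$ for $K=1$. We write $f_{\mathcal S}$ and $g_{\mathcal S}$ for averages over a set $\mathcal S$, and call $g_{\mathcal N}$ the central update.

In iteration $t$, each client of the cohort $\mathcal S_t$ uploads $\hat g_t^i=g_i(w_t)+\xi_t^i$, where $\xi_t^i$ is noise. The server forms a vector $v_t$ and sets $w_{t+1}=w_t-\eta_tv_t$. MimiC [1] starts from $c_0^i=0$ and uses

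$$v_t=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}(\hat g_t^i+c_t^i),\qquad c_{t+1}^i=\begin{cases}v_t-\hat g_t^i,&i\in\mathcal S_t,\\ c_t^i,&i\notin\mathcal S_t.\end{cases}\tag{1}$$

Summing over $\mathcal S_t$ shows that $\sum_i c_t^i=0$ for all $t$.

**Assumption 1.** *(Cohort size)* $\mathcal S_0=\mathcal N$, as in [1], and $|\mathcal S_t|\ge s$ for all $t$, where $2\le s<N$.

Except in Corollary 3, the schedule $(\mathcal S_t)$ is an arbitrary fixed sequence. We define the dropout fraction $q$ and the dropout odds $\rho$ by

$$q=1-\frac sN,\qquad \rho=\frac{N-s}{s}.$$

**Definition 1.** *(Connectivity)* A finite family of cohorts is *connected* if, for every partition of $\mathcal N$ into two nonempty parts, some cohort meets both parts. A schedule is *connected* if, for every such partition, infinitely many cohorts meet both parts.

A connected schedule can therefore be cut into infinitely many finite connected windows, whose lengths may grow arbitrarily fast.

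**Assumption 2.** *(Noise)* Given the past, the vectors $\xi_t^i$ are independent, have zero mean, and satisfy $\mathbb E\|\xi_t^i\|^2\le\sigma^2$.

For $K=1$, this covers mini-batch gradients. All our negative results hold with $\sigma=0$.

**Assumption 3.** *(Losses)* Let $0<\mu\le L$ and $\kappa=L/\mu$. One of the following holds.

- *Setting I (similar clients).* $K=1$, every $f_{\mathcal S_t}$ is $\mu$-strongly convex and $L$-smooth, and every $\nabla f_i-\nabla f_j$ is $\delta$-Lipschitz.
- *Setting II (local training).* Every $f_i$ is $\mu$-strongly convex and $L$-smooth, $\eta_L=1/L$, and $K\ge1$. We put $\gamma=(1-1/\kappa)^K$.

Neither setting bounds $\|\nabla f_i-\nabla f\|$. In Setting II, the map $\nabla f_i-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz. Hence Setting II with $K=1$ is a case of Setting I with $\delta=L-\mu$.

**Lemma 1.** *Define $(m,d,\bar\eta)=(\mu,\delta,1/L)$ in Setting I, and $(m,d,\bar\eta)=\big((1-\gamma)L/K,\;2\gamma L/K,\;K/L\big)$ in Setting II. Then every $g_i-g_j$ is $d$-Lipschitz, and $\mathrm{id}-\eta g_{\mathcal S_t}$ is $(1-\eta m)$-Lipschitz for $0<\eta\le\bar\eta$.*

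*Proof.* A gradient step of size $\eta\le1/L$ on a $\mu$-strongly convex, $L$-smooth function is $(1-\eta\mu)$-Lipschitz. This settles Setting I and shows that $U_i^K$ is $\gamma$-Lipschitz in Setting II. There, $g_i-g_j=\frac LK(U_j^K-U_i^K)$, and $\mathrm{id}-\eta g_i=(1-h)\,\mathrm{id}+hU_i^K$ with $h=\eta L/K\le1$. ∎

Since $\mathcal S_0=\mathcal N$, the central update has a unique zero $w_*$, which is the limit of training without dropouts or noise. For $K=1$, it minimizes $f$. For $K>1$, it carries the usual bias of local training [21]. We call $\bar\eta$ the *centralized learning rate*, and we call

$$\theta=\frac dm\cdot\frac{N-s}{s}\tag{2}$$

the *loop gain*.

## 4 Theoretical Analysis of Unanimous Rules with Arbitrary Client Dropouts

This section shows what mimicking cannot achieve. A *server rule* is any way of computing $v_t$ from the history. It may be nonlinear, use unlimited memory, and know the problem constants and the entire schedule.

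**Definition 2.** *(Unanimity)* An iteration is *unanimous* if all updates received in it are equal. A server rule is *unanimous* if it applies the common update of iteration $t$ whenever iterations $0,\dots,t$ have all been unanimous.

FedAvg is unanimous. So is MimiC, because its corrections stay zero until two active clients disagree. This remains true if the corrections are damped, clipped, or discounted by their age. For linear rules, unanimity already follows from correct behavior on identical clients.

**Lemma 2.** *Let $L>\mu$, $\eta_t>0$, and $v_t=\sum_{k\le t}\sum_{i\in\mathcal S_k}a_{t,k}^i\hat g_k^i$, with scalar weights that do not depend on the losses, the models or the dimension. Suppose that in Setting II with $\sigma=0$, the rule returns the central update whenever all clients have the same loss. Then the rule is unanimous.*

*Proof.* Fix $t$. Give all clients the loss $\frac12w^\top Aw$ on $\mathbb R^{t+1}$, where $A$ is diagonal with distinct entries in $[\mu,L]$, and let $w_0=\mathbf 1$. Then $g_i(w)=Bw$ for a diagonal $B$ with distinct positive entries. The common updates are $u_k=\prod_{j<k}(I-\eta_jB)\,B\mathbf 1$. These products are polynomials in $B$ of degrees $0,\dots,t$, so $u_0,\dots,u_t$ are linearly independent by the Vandermonde determinant. Thus $v_t=u_t$ forces $\sum_ia_{t,k}^i=0$ for $k<t$ and $\sum_ia_{t,t}^i=1$. ∎

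The next theorem applies to the whole class.

**Theorem 1.** *Let $L>\mu$, $K\ge1$, $\sigma=0$, and*

$$\gamma\left\lfloor\frac{N-1}{s}\right\rfloor>1.\tag{3}$$

*There are losses on $\mathbb R$ in Setting II and an initial model with the following property. For any learning rates $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, there is a connected schedule satisfying Assumption 1 on which every unanimous rule has $w_t\ge1$ infinitely often and $w_t\le-1$ infinitely often. If $\eta_t$ is constant, the schedule can be taken eventually periodic.*

*Proof Sketch.* Groups of identical clients form a chain, with a single client linking each pair of neighbors. A linking client agrees with one neighbor near $w=1$ and with the other near $w=-1$. The two end groups pull the model back and forth between these regions. Clients meet only where they agree, so the server never observes a disagreement. Appendix A gives the construction.

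**Remark 1.** DAve-RPG [9] converges with any cohort size, and it is not unanimous. The obstruction in Theorem 1 is therefore a cost of mimicking. The theorem does not cover methods that query additional points or adapt the learning rate to the observed schedule.

Connectivity is also necessary, however small the dissimilarity.

**Proposition 1.** *Let $K=1$, $\sigma=0$, $\delta>0$, $L=\mu+\delta$, and $\eta_t\equiv\eta\in(0,1/L]$. For every schedule that is not connected, there are losses in Setting I on which no unanimous rule converges to $w_*$.*

*Proof.* Take a nonempty proper subset $\mathcal A\subset\mathcal N$ and a time $t_0$ after which no cohort meets both $\mathcal A$ and $\mathcal A^c$. Put $w_0=1$ and $a=(1-\eta\mu)^{t_0}>0$. Define

$$f_i'(w)=\mu w\quad(i\in\mathcal A),\qquad f_i'(w)=\mu w-\delta(a-w)_+\quad(i\notin\mathcal A).\tag{4}$$

Iterations $t\le t_0$ are unanimous because $w_t=(1-\eta\mu)^t\ge a$. Later iterations are unanimous because each cohort lies in one part. Hence $v_t$ is always one of the two derivatives in (4). Both are nonzero at $w_*\in(0,a)$, whereas $w_t\to w_*$ would require $v_t\to0$. ∎

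**Remark 2.** Bounded absences do not imply connectivity, so Corollary 1 of [1] needs a further hypothesis. Use (4) with $a=1$ and $|\mathcal A|=N/2$, and repeat the cohorts $\mathcal A,\mathcal A,\mathcal A^c$ after iteration $0$. Take the rates $\eta_t=c|\mathcal S_t|/(t+\beta)$ proposed in [1], with $c$ small. The model stays in $[0,1]$, and each period changes it by $-\eta_t\big((3\mu+\delta)w_t-\delta\big)+\mathcal O(\eta_t^2)$. Thus $w_t\to\delta/(3\mu+\delta)$, while $w_*=\delta/(2\mu+\delta)$. The argument in [1] needs $\frac{\eta_t|\mathcal S_{t+1}|}{\eta_{t+1}|\mathcal S_t|}>1+\nu$ for a fixed $\nu>0$, which is incompatible with $\sum_t\eta_t=\infty$.

## 5 Correction Variables of MimiC

We now trace how earlier errors reach the current update. Let $P_t\in\mathbb R^{N\times N}$ be the orthogonal projection that replaces the coordinates in $\mathcal S_t$ by their mean. For fixed $t$, start from the uniform distribution on the current cohort and average it backwards in time:

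$$z_{t,t}=\frac{\mathbf 1_{\mathcal S_t}}{|\mathcal S_t|},\qquad z_{t,k}=P_kz_{t,k+1},\qquad \omega_{t,k}=\tfrac12\|z_{t,k+1}-z_{t,k}\|_1\quad(0\le k<t).$$

Since $\mathcal S_0=\mathcal N$, we have $z_{t,0}=\mathbf 1/N$.

**Lemma 3.** *Under Assumptions 1–3, the update of MimiC is $v_t=g_{\mathcal S_t}(w_t)-g_{\mathcal S_t}(w_*)+b_t+\zeta_t$, where*

$$\|b_t\|\le d\sum_{k<t}\omega_{t,k}\|w_k-w_*\|,\qquad \mathbb E\|\zeta_t\|^2\le\Big(\frac2{|\mathcal S_t|}-\frac1N\Big)\sigma^2.$$

*Proof.* Let $E_k$, $D_k$ and $\Xi_k$ be the matrices whose $i$-th rows are $c_k^i+g_i(w_*)$, $g_i(w_k)-g_i(w_*)$ and $\xi_k^i$, with $\xi_k^i=0$ for absent clients. Then (1) reads

$$v_t=z_{t,t}^\top(D_t+\Xi_t+E_t),\qquad E_{k+1}=P_kE_k-(I-P_k)(D_k+\Xi_k).$$

Put $y_k=z_{t,k+1}-z_{t,k}=(I-P_k)z_{t,k+1}$. By the symmetry of $P_k$,

$$z_{t,k+1}^\top E_{k+1}=z_{t,k}^\top E_k-y_k^\top(D_k+\Xi_k).$$

Since $z_{t,0}^\top E_0=g_{\mathcal N}(w_*)=0$, telescoping gives the decomposition with

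$$b_t=-\sum_{k<t}y_k^\top D_k,\qquad \zeta_t=z_{t,t}^\top\Xi_t-\sum_{k<t}y_k^\top\Xi_k.$$

The vector $y_k$ sums to zero, so $y_k=\omega_{t,k}(p-p')$ for two probability vectors $p,p'$. Any two rows of $D_k$ differ by at most $d\|w_k-w_*\|$, which bounds $b_t$.

The noise terms are uncorrelated, so $\mathbb E\|\zeta_t\|^2\le\sigma^2\big(\|z_{t,t}\|_2^2+\sum_k\|y_k\|_2^2\big)$. Orthogonality gives $\|y_k\|_2^2=\|z_{t,k+1}\|_2^2-\|z_{t,k}\|_2^2$, and these terms sum to $1/|\mathcal S_t|-1/N$. ∎

Noise therefore does not accumulate in the corrections. To bound the weights $\omega_{t,k}$, we use the Gini sum

$$\Gamma(z)=\sum_{i<j}|z_i-z_j|.$$

**Lemma 4.** *If $P$ averages the coordinates in $\mathcal S$, then*

$$\Gamma(z)-\Gamma(Pz)\ \ge\sum_{i<j,\ i,j\in\mathcal S}|z_i-z_j|\ \ge\ \frac{|\mathcal S|}2\|z-Pz\|_1.\tag{5}$$

*Consequently, for $0\le l\le t$,*

$$\sum_{k<l}\omega_{t,k}\le\frac{\Gamma(z_{t,l})}{s}\le\frac{N-s}{s}=\rho.\tag{6}$$

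*Proof.* Let $\bar z$ be the mean of $z$ over $\mathcal S$. For every $j$, we have $|\mathcal S|\,|\bar z-z_j|\le\sum_{i\in\mathcal S}|z_i-z_j|$. Taking $j\notin\mathcal S$ shows that the pairs with one index in $\mathcal S$ do not increase in total. The pairs outside $\mathcal S$ are unchanged, and the pairs inside $\mathcal S$ vanish. This proves the first inequality in (5). Summing the same estimate over $j\in\mathcal S$ proves the second.

Thus $s\,\omega_{t,k}\le\Gamma(z_{t,k+1})-\Gamma(z_{t,k})$. Summing over $k$ and using $\Gamma(z_{t,t})=N-|\mathcal S_t|$ gives (6). ∎

**Remark 3.** The bound (6) does not involve the length of any absence. The schedule decides which earlier errors are recycled, but their total weight never exceeds the dropout odds.

It remains to show that old errors are forgotten. We call $H$ a *mixing time* of the schedule if

$$\Gamma(P_kP_{k+1}\cdots P_{k+H-1}z)\le\tfrac12\Gamma(z)\quad\text{for all }k\text{ and }z.$$

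**Lemma 5.** *Under Assumption 1, the following hold.*

*(a) The averaging matrices of a connected family of cohorts, applied in any order, multiply $\Gamma$ by at most $1-4(s-1)/N^2$. In particular, if any $W$ consecutive cohorts are connected, then $H=W\lceil N^2/(4(s-1))\rceil$ is a mixing time.*

*(b) If $s>N/2$ and every client is active at least once in any $\tau_{\max}$ consecutive iterations, then $H=\tau_{\max}\lceil\ln4/\ln(1/\rho)\rceil$ is a mixing time.*

The proof is in Appendix B.

## 6 Convergence of MimiC

The preceding lemmas show that the feedback through the corrections is contractive when the loop gain is below one.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\theta<1$ and $\eta_t\in(0,\bar\eta]$. Put $\varepsilon_\sigma=\frac{\sigma\sqrt{2/s}}{m(1-\theta)}$.*

*(a) If the schedule is connected and $\sum_t\eta_t=\infty$, then MimiC satisfies $\limsup_t\mathbb E\|w_t-w_*\|\le\varepsilon_\sigma$. In particular, $w_t\to w_*$ when $\sigma=0$.*

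*(b) If $H$ is a mixing time and $\eta_t\equiv\eta$, then*

$$\mathbb E\|w_t-w_*\|\le\exp\!\Big(-\frac{(1-\theta)\,t}{1/(\eta m)+2H}\Big)\|w_0-w_*\|+\varepsilon_\sigma.\tag{7}$$

*Proof Sketch.* Each iteration removes a fraction $\eta_tm$ of the current error. By Lemmas 3 and 4, it adds back earlier errors with total weight at most $\eta_tm\theta$. Lemma 5 moves this weight away from the distant past. The full argument is in Appendix C.

The condition $\theta<1$ cannot be relaxed.

**Theorem 3.** *Let $K=1$, $\sigma=0$ and $L=\mu+\delta$. Suppose that $s\nmid N$ and $\delta(N-s)>\mu s$, or that $s\mid N$ and $\delta(N-1-s)>\mu s$. For any learning rates $\eta_t\in(0,1/L]$ with $\sum_t\eta_t=\infty$, there are losses on $\mathbb R$, an initial model and a connected schedule, satisfying Assumption 1 and Setting I, on which MimiC does not converge. If $\eta_t$ is constant, the schedule can be taken eventually periodic.*

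*Proof Sketch.* We use a chain of overlapping cohorts of size exactly $s$. The clients of an end cohort disagree while they move the model, but they agree on arrival. At that moment MimiC overwrites their corrections with zero. Appendix D gives the details.

Combining the three theorems answers our question for similar clients.

**Corollary 1.** *(Dropout threshold) Consider Setting I with $\sigma=0$, $\delta>0$ and $\eta_t\equiv1/L$.*

*(a) If $q<\mu/(\mu+\delta)$, equivalently $N-s<s\mu/\delta$, then MimiC converges to the minimizer of $f$ under every connected schedule. Given a mixing time $H$, its relative error is at most $\epsilon$ once $t\ge\frac{\kappa+2H}{1-\theta}\ln\frac1\epsilon$.*

*(b) If $L\ge\mu+\delta$, $s\nmid N$ and $q>\mu/(\mu+\delta)$, then MimiC can fail to converge under a connected schedule.*

*(c) If $L\ge\mu+\delta$ and $N-s>s(\lfloor\mu/\delta\rfloor+1)$, then every unanimous rule can fail to converge under a connected schedule.*

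*Proof.* Parts (a) and (b) follow from Theorems 2 and 3. For (c), apply Theorem 1 with $K=1$ and smoothness constant $\mu+\delta$. Then $1/\gamma=1+\mu/\delta<\lfloor\mu/\delta\rfloor+2\le\lfloor(N-1)/s\rfloor$, which is (3). ∎

**Remark 4.** Suppose that $\theta\le\frac12$, $q\le\frac13$, and absences are bounded as in Lemma 5(b). Then $H=2\tau_{\max}$ is a mixing time, and $2(\kappa+4\tau_{\max})\ln\frac1\epsilon$ iterations suffice. Absences of up to $\kappa$ iterations thus cost only a constant factor over the centralized rate, and the server need not know $\tau_{\max}$.

When the clients are not similar, local training lowers the loop gain.

**Corollary 2.** *(Local steps) Consider Setting II with $\kappa>1$, $\sigma=0$ and $\eta_t\equiv K\eta_L$. If*

$$K\ge\kappa\ln\frac{2N}s,$$

*then MimiC converges to the dropout-free limit $w_*$ under every connected schedule. If*

$$K<(\kappa-1)\ln\left\lfloor\frac{N-1}{s}\right\rfloor,$$

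*then no unanimous rule has this guarantee.*

*Proof.* We have $e^{-K/(\kappa-1)}\le\gamma\le e^{-K/\kappa}$. The first condition gives $\gamma\le s/(2N)$, hence $\theta=\frac{2\gamma}{1-\gamma}\rho\le\frac{2N-2s}{2N-s}<1$. The second condition gives (3). ∎

The ratio of the two bounds on $K$ tends to one as $\kappa$ and $N/s$ grow. Finally, the rate extends to random dropouts with unequal and time-varying probabilities.

**Corollary 3.** *(Probabilistic dropout) Let $\mathcal S_1,\mathcal S_2,\dots$ be independent random cohorts of size $s$, each containing any given pair of clients with probability at least $\pi>0$. Let Assumptions 1 and 3 hold almost surely, with $\sigma=0$, $\theta<1$ and $\eta_t\equiv\eta\in(0,\bar\eta]$. Then (7) holds with $H=\lceil\frac{s}{\pi N}\ln(16N)\rceil$.*

The proof is in Appendix E.

## 7 Performance Evaluation

### 7.1 Settings

We compare MimiC with MIFA on an instance that can be solved in closed form. Let $K=1$, $\sigma=0$, $\kappa>1$ and $\eta_t\equiv\eta\in(0,1/L]$. There are $s$ clients with loss $\mu w^2/2$ and $N-s$ clients with loss $Lw^2/2$, so the mean curvature is $\bar h=(1-q)\mu+qL$. Each cycle has one iteration with all clients, followed by $J$ iterations with only the first group. This schedule is connected.

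### 7.2 Results

If a cycle starts at $x$, both methods first move to $(1-\eta\bar h)x$. In the next $J$ iterations, MimiC applies $\mu w+q(L-\mu)x$, while MIFA applies $(1-q)\mu w+qLx$. As $J\to\infty$, the factor by which a cycle multiplies the model tends to

$$-q(\kappa-1)\quad\text{for MimiC},\qquad-\frac{q\kappa}{1-q}\quad\text{for MIFA}.$$

With long enough absences, MIFA therefore diverges once $q>1/(\kappa+1)$, however small $\eta$ is. In particular, it cannot tolerate a majority of dropouts. MimiC diverges once $q>1/(\kappa-1)$, and Corollary 1 with $\delta=L-\mu$ gives convergence for $q<1/\kappa$. Its critical dropout fraction in Setting II with $K=1$ thus lies between $1/\kappa$ and $1/(\kappa-1)$. The example in Section 1 follows from these bounds and (3).

Table 1 places the rate beside earlier guarantees. The first two rows need neither similarity nor large cohorts, so the improvement applies below the threshold.

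**Table 1.** Guarantees for strongly convex losses with exact gradients and $K=1$.

| Method | Requirement | Learning rate | Iterations |
|---|---|---|---|
| Memorized updates [5] | Bounded absences | $\mathcal O(1/(L\tau_{\max}))$ | $\mathcal O(\kappa\tau_{\max}\ln\frac1\epsilon)$ |
| DAve-RPG [9] | Every client keeps returning | $1/L$, from stale models | $\mathcal O(\kappa\tau_{\max}\ln\frac1\epsilon)$ |
| MimiC (Corollary 1) | Connected, $q<\frac{\mu}{\mu+\delta}$ | $1/L$ | $\frac{\kappa+2H}{1-\theta}\ln\frac1\epsilon$ |

## 8 Conclusions

We determined when MimiC can keep the centralized learning rate under arbitrarily long absences. Co-participation must connect the clients, and the dropout fraction has the sharp threshold $\mu/(\mu+\delta)$. No unanimous rule tolerates more than one further cohort of dropouts, and about $\kappa\ln(N/s)$ local steps replace similarity. We have not decided the boundary case $\theta=1$. Theorem 1 also requires $s<N/2$, so the best threshold for linear unanimous rules with a majority of active clients remains open.

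## Appendix A: Proof of Theorem 1

Let $b=1-1/\kappa$, so that $\gamma=b^K$, and let $n=\lfloor1/\gamma\rfloor+1\ge2$. Then $(n-1)\gamma\le1<n\gamma$, and (3) gives $N\ge ns+1$. Put

$$X=\frac{\gamma(n-1)}{1-\gamma}>1,$$

and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Clients.** There are types $j=-(n-1),\dots,n-1$. Type $j$ is *plain* if $j\equiv n-1\pmod 2$, and is a *link* otherwise. Each of the two end types has $s$ clients, each other plain type has $s-1$, and each link has one. This uses $ns+1$ clients. Any remaining clients join type $n-1$.

**Local steps.** For a plain type, set $x_j=\gamma j/(1-\gamma)$ and $V_j(w)=x_j+b(w-x_j)$. For a link, set $x_j=\gamma j$, which lies in $(-1,1)$ because $|j|\le n-2$. With $\Sigma=\sum_{k=0}^{K-1}b^{-k}$, define for links

$$V_j(w)=x_j+b\Big(w-x_j-\frac{1-x_j}{\Sigma}\Big)_+-b\Big(x_j-w-\frac{1+x_j}{\Sigma}\Big)_+.$$

For $y,a\ge0$, the $K$-fold iterate of $y\mapsto b(y-a)_+$ is $\gamma(y-a\Sigma)_+$. Applying this on each side of $x_j$ gives

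$$V_j^K(w)=\begin{cases}\gamma(w+j),&j\text{ plain},\\ \gamma(w-\operatorname{clip}w+j),&j\text{ a link}.\end{cases}\tag{8}$$

Each $V_j$ is nondecreasing and $b$-Lipschitz, with fixed point $x_j\in[-X,X]$. It therefore preserves both $(-\infty,X]$ and $[-X,\infty)$.

To make iteration $0$ unanimous, we modify these maps to the right of $X$. Since $V_j(w)-bw$ is bounded, some line $\ell(w)=bw-C$ lies below every $V_j$. Define

$$U_j=\min\{V_j,\max\{X,\ell\}\},\qquad f_j'=L(\mathrm{id}-U_j).$$

The map $U_j$ is continuous and piecewise linear with slopes in $\{0,b\}$. Hence $f_j'$ has slopes in $\{\mu,L\}$, Setting II holds, and $U_j$ is the local step of type $j$. On $(-\infty,X]$ we have $U_j=V_j$, and so $U_j^K=V_j^K$. Choose $w_0\ge X$ so large that $\ell^k(w_0)\ge X$ for $k=1,\dots,K$. Then $U_j^K(w_0)=\ell^K(w_0)$ for every $j$.

**Schedule.** We define the schedule together with the trajectory that applies the common update in each iteration. A unanimous iteration involving type $j$ acts as

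$$w\mapsto(1-h_t)w+h_tU_j^K(w),\qquad h_t=\eta_tL/K\in(0,1].$$

This map preserves $(-\infty,X]$ and $[-X,\infty)$.

A *negative drive* repeats the cohort of type $-(n-1)$ until $w\in[-X,-1]$. A *positive drive* repeats the cohort of type $n-1$ until $w\in[1,X]$. Each iteration of a drive multiplies the distance to $-X$ or $X$, respectively, by at most $1-h_t(1-\gamma)$. We begin with a negative drive after iteration $0$, and from then on the model stays in $[-X,X]$. Every drive ends, since $\sum_th_t=\infty$ and $X>1$.

We now cycle through the links forever. For link $j$, we perform:

1. a positive drive, followed by one iteration with types $j-1$ and $j$;
2. a negative drive, followed by one iteration with types $j$ and $j+1$.

Drives are unanimous because they use one type. The other iterations are unanimous by (8). By induction, every unanimous rule follows this trajectory, which visits $[1,X]$ and $[-X,-1]$ infinitely often. All cohorts have at least $s$ clients, and each cycle connects all clients. If $\eta_t$ is constant, one fixed drive length works from every point of $[-X,X]$. Using that length makes the schedule eventually periodic. ∎

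## Appendix B: Proof of Lemma 5

(a) Fix a level $\lambda\in[\min_iz_i,\max_iz_i)$ and let $\mathcal A_\lambda=\{i:z_i>\lambda\}$. Averaging within $\mathcal A_\lambda$ or within its complement leaves the set of coordinates above $\lambda$ unchanged. Hence the first cohort that meets both parts contains at least $s-1$ pairs whose current values are separated by $\lambda$.

By (5), a step with cohort $\mathcal S$ decreases $\Gamma$ by at least the integral over $\lambda$ of the number of separated pairs in $\mathcal S$. The total decrease is therefore at least $(s-1)(\max_iz_i-\min_iz_i)$. On the other hand,

$$\Gamma(z)=\int|\mathcal A_\lambda|\,(N-|\mathcal A_\lambda|)\,d\lambda\le\frac{N^2}4\big(\max_iz_i-\min_iz_i\big).$$

This proves the contraction. The mixing time follows from $(1-x)^{\lceil1/x\rceil}\le\frac12$ for $0<x\le1$.

(b) Let $\Pi$ be a product of $\tau_{\max}$ consecutive averaging matrices. Applied to the $i$-th unit vector, the factors have no effect until one of their cohorts contains $i$. From then on, all entries are at most $1/s$. Thus $R=\frac1s\mathbf 1\mathbf 1^\top-\Pi$ is entrywise nonnegative, with column sums $N/s-1=\rho$. For $z$ with zero sum, it follows that $\|\Pi z\|_1=\|Rz\|_1\le\rho\|z\|_1$.

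For such $z$, the triangle inequality and (5) with $\mathcal S=\mathcal N$ give

$$\tfrac N2\|z\|_1\le\Gamma(z)\le N\|z\|_1.\tag{9}$$

Adding a constant vector does not affect $\Gamma$. Hence $j$ such products multiply $\Gamma$ by at most $2\rho^j$, which is at most $\frac12$ for $j\ge\ln4/\ln(1/\rho)$. ∎

## Appendix C: Proof of Theorem 2

Let $e_t=\mathbb E\|w_t-w_*\|$. Lemmas 1 and 3 give

$$e_{t+1}\le(1-\eta_tm)e_t+\eta_td\sum_{k<t}\omega_{t,k}e_k+\eta_tm(1-\theta)\varepsilon_\sigma.$$

By (6), we have $d\sum_k\omega_{t,k}\le m\theta$. Therefore $u_t=(e_t-\varepsilon_\sigma)_+$ satisfies

$$u_{t+1}\le(1-\eta_tm)u_t+\eta_td\sum_{k<t}\omega_{t,k}u_k.\tag{10}$$

Since $\eta_tm\le1$, induction shows that $u_t\le u_0$ for all $t$.

(a) Let $\bar u=\limsup_tu_t$ and $\epsilon>0$. Choose $l$ with $u_k\le\bar u+\epsilon$ for $k\ge l$. By (6),

$$d\sum_{k<t}\omega_{t,k}u_k\le\frac{d\,u_0}s\,\Gamma(z_{t,l})+m\theta(\bar u+\epsilon).$$

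The number of disjoint connected windows in $[l,t)$ tends to infinity, and $\Gamma(z_{t,t})\le N$. Hence $\Gamma(z_{t,l})\to0$ by (5) and Lemma 5(a). For all large $t$, we obtain

$$u_{t+1}\le(1-\eta_tm)u_t+\eta_tm(\theta\bar u+2\epsilon).$$

As $\sum_t\eta_t=\infty$, this yields $\bar u\le\theta\bar u+2\epsilon$. Letting $\epsilon\to0$ gives $\bar u=0$.

(b) Put $\alpha=\frac{1-\theta}{1/(\eta m)+2H}$, $A=\frac\alpha{\eta m}$, $B=2\alpha H$ and $\beta=e^{\alpha H}$. Then $A+B=1-\theta$, $B<1$ and $\beta<2$.

Let $\Omega_j=\sum_{k<t-jH}\omega_{t,k}$. By (6) and the definition of $H$, we have $\Omega_j\le2^{-j}\rho$. Grouping the lags $t-k$ into blocks of length $H$ and summing by parts,

$$\sum_{k<t}\omega_{t,k}e^{\alpha(t-k)}\le\beta\Omega_0+(\beta-1)\sum_{j\ge1}\beta^j\Omega_j\le\frac{\rho\beta}{2-\beta}\le\frac\rho{1-B}.$$

The last step uses $2e^{-\alpha H}-1\ge1-B$. Moreover, $\theta=1-A-B\le(1-A)(1-B)$. If $u_k\le u_0e^{-\alpha k}$ for all $k\le t$, then (10) gives

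$$u_{t+1}\le u_0e^{-\alpha t}\big(1-\eta m+\eta m(1-A)\big)=u_0e^{-\alpha t}(1-\alpha)\le u_0e^{-\alpha(t+1)}.$$

Induction proves (7). ∎

## Appendix D: Proof of Theorem 3

First let $N=ns+r$ with $n\ge1$ and $1\le r\le s-1$. Put $\lambda=r/s$, so that $\theta=\delta(n-1+\lambda)/\mu>1$.

**Losses.** There are types $j=-n,\dots,n$. Type $j$ is *steep* and has $r$ clients if $j\equiv n\pmod2$. Every other type has $s-r$ clients. The total is $(n+1)r+n(s-r)=N$. With $R=\theta+n+1$, define

$$\phi_j(w)=(\mathbf 1\{j\text{ steep}\}-\lambda)\operatorname{clip}w-j,\qquad f_j'(w)=\mu w+\delta\max\{\phi_j(w),\,w-R\}.$$

Since $|\phi_j|\le n+1$, the maximum equals $\phi_j$ for $w\le\theta$, and all derivatives agree at $w_0=R+n+1$.

Outside $[-1,1]$, the slopes of $f_j'$ lie in $\{\mu,\mu+\delta\}$. Inside, they equal $\mu+\delta(1-\lambda)$ for steep types and $\mu-\delta\lambda$ for the others. Hence all differences $f_i'-f_j'$ are $\delta$-Lipschitz. Also, $f_{\mathcal S}$ is $\mu$-strongly convex and $L$-smooth whenever at least a fraction $\lambda$ of $\mathcal S$ is steep. This includes $\mathcal S=\mathcal N$, because $(n+1)r/N\ge r/s$.

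For $-n\le j<n$, let $\mathcal B_j$ consist of types $j$ and $j+1$. It has $s$ clients, of which exactly $r$ are steep. For $w\le\theta$, we have $f_{\mathcal B_j}'(w)=\mu w-\delta\bar\jmath$, where $\bar\jmath$ is the mean type in $\mathcal B_j$. Thus $f_{\mathcal B_{-n}}$ is minimized at $-\theta$, $f_{\mathcal B_{n-1}}$ is minimized at $\theta$, and the other minimizers lie in between. Substituting $\operatorname{clip}w=\pm1$ shows that:

- if $j+1$ is steep, the clients of $\mathcal B_j$ agree on $I_+=[1,\theta]$;
- if $j$ is steep, the clients of $\mathcal B_j$ agree on $I_-=[-\theta,-1]$.

In particular, $\mathcal B_{n-1}$ agrees on $I_+$ and $\mathcal B_{-n}$ agrees on $I_-$.

**Schedule.** In one dimension, a gradient step of size at most $1/L$ on a convex $L$-smooth function does not overshoot the minimizer. Iteration $0$ is unanimous and coincides with such a step on $f_{\mathcal B_{n-1}}$. It therefore leaves all corrections zero and gives $w_1\ge\theta$.

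A *negative drive* repeats $\mathcal B_{-n}$ until an iteration has been executed at a model in $I_-$. Suppose that all corrections are zero when it starts. During the drive, the corrections of $\mathcal B_{-n}$ keep sum zero, so $v_t=f'_{\mathcal B_{-n}}(w_t)$. The model moves monotonically towards $-\theta$, and the drive ends because $\sum_t\eta_t=\infty$. Its last iteration is unanimous, so (1) resets the corrections of $\mathcal B_{-n}$ to zero. The model remains in $I_-$. A *positive drive* uses $\mathcal B_{n-1}$ and $I_+$ in the same way.

Begin with a negative drive, and then cycle through $j=-n,\dots,n-1$ forever. For each $j$, drive the model into the interval on which $\mathcal B_j$ agrees, and activate $\mathcal B_j$ once. This iteration keeps the corrections zero and the model in $[-\theta,\theta]$. The schedule is connected, and the model visits both $I_+$ and $I_-$ infinitely often. For constant $\eta_t$, a fixed drive length makes the schedule eventually periodic.

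If $s\mid N$, apply the construction to $N-1$ clients, for which $r=s-1$, and add one client of type $n$. After iteration $0$, this client joins only the single activation of $\mathcal B_{n-1}$ that follows a positive drive in each cycle. That iteration remains unanimous, and the steep fraction of no cohort decreases. The trajectory is therefore unchanged and Setting I still holds. ∎

## Appendix E: Proof of Corollary 3

For a fixed $z$ with zero sum and $t\ge1$,

$$\mathbb E\big[\|z\|_2^2-\|P_tz\|_2^2\big]=\frac1s\,\mathbb E\sum_{i<j,\ i,j\in\mathcal S_t}(z_i-z_j)^2\ge\frac{\pi N}s\|z\|_2^2.$$

Also, $P_0z=0$. By independence, any product $\Pi$ of $H$ consecutive averaging matrices satisfies

$$\mathbb E\|\Pi z\|_2\le e^{-\pi NH/(2s)}\|z\|_2\le\frac{\|z\|_2}{4\sqrt N}.$$

Using (9), we obtain $\mathbb E\,\Gamma(\Pi z)\le N^{3/2}\,\mathbb E\|\Pi z\|_2\le\frac N4\|z\|_1\le\frac12\Gamma(z)$. Independence and (6) then give $\mathbb E\,\Omega_j\le2^{-j}\rho$.

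The weight $\omega_{t,k}$ depends only on $\mathcal S_k,\dots,\mathcal S_t$, whereas $w_k$ depends only on $\mathcal S_0,\dots,\mathcal S_{k-1}$. The two are independent, so (10) holds with $\mathbb E\,\omega_{t,k}$ in place of $\omega_{t,k}$. The argument of Appendix C(b) now applies unchanged. ∎
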